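# Minimax Optimal Shared Quantizers for Neural Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Storing a trained network on a small device is simplest when all weights pass through one $K$-level scalar quantizer. Chatterjee and Varshney optimized this quantizer at high rate for large networks with a separable sensitivity kernel, and gave a heuristic for other kernels. Here we bound their distortion criterion for every network and every $K$ by an explicit function of the sensitivity spectrum. The bound is minimax optimal within an absolute constant for log-convex spectra, and within $O(\log^2 K)$ for all spectra. Under their smoothness assumption we improve the distortion from order $K^{-4}$ to $K^{-5}$, without separability. With $r$ derivatives the optimal order is $K^{-2r-3}$. We also bound the exact error of finite deep networks.**

***Index Terms*—deep neural network; functional quantization; minimax distortion**

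## I. Introduction

Memory often decides whether a trained network can run on a phone or a sensor. A single scalar quantizer is an attractive way to save memory, since each weight is encoded by comparisons and decoded from one small table. The quantizer should be judged by its effect on the network output, where the errors of different weights may accumulate or cancel.

When cross terms between errors are negligible or discarded, high-rate theory [2], [3] gives a cube-root point density and distortion of order $K^{-2}$. Diagonal Hessian weighting [4] and recent optimal quantizers for matrix multiplication [5] work in this regime. Another line of work exploits cancellation by choosing the rounded weights jointly [6]–[8], and [9] gives lower bounds for scaled integer grids. Those encoders are not functions of the individual weight.

The closest work is that of Chatterjee and Varshney [1], who keep both the shared quantizer and the cross terms. For a large network at high rate, they express the mean squared error (MSE) as a functional of the point density. They minimize it when a certain kernel is positive and separable, and leave the general case open.

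Here we optimize over the quantizers themselves. Our main results, Theorems 1 and 2, need no separability, smoothness, large-network limit, or high rate. We then return to the setting of [1]. We solve its point density problem for every kernel, and show that other nearest-neighbor quantizers attain a better exponent, which is optimal.

Thresholds and jumps of a monotone quantizer can be read as nodes and weights of a positive quadrature rule. Spectral bounds for such rules appear in [10]. The optimal order is reached in [11] with signed weights and in [12] with positive weights, using $O(n)$ nodes to control the spectrum beyond index $n$. Constant-factor oversampling does not affect the order for power-law spectra, but it costs a superpolynomial factor for the spectra of Example 2 below. Our bound has no oversampling. Its proof combines the deletion step of Optimal Brain Surgeon [13] with Krein's inequality for vibrating strings [14].

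As in [1], Secs. II–IV use the linearized output error. Sec. V treats the exact error.

## II. Weight Quantization for a Class of Networks

Let a network $\Phi$ have random input $X$ and $N$ weights $w_e\in[0,1]$. Regard $g_e=\partial\Phi/\partial w_e$, evaluated at the trained weights, as an element of the Hilbert space $\mathcal H$ of square-integrable functions of $X$. The criterion of [1, (1)] is
$$D(Q)=\mathbb E\Big(\sum_e g_e\,(w_e-Q(w_e))\Big)^2=\|T(\iota-Q)\|^2. \tag{1}$$
Here $\iota(w)=w$, $\mu$ is the empirical distribution of the weights, and $T:L^2(\mu)\to\mathcal H$ is given by $Tf=\sum_e g_ef(w_e)$.

The last expression in (1) makes sense for any probability measure $\mu$ on $[0,1]$ and any bounded operator $T$ from $L^2(\mu)$ into a real Hilbert space. Define the *spectrum* by
$$s_j=\sup_{\dim V=j}\ \min_{v\in V,\ \|v\|_\mu=1}\|Tv\|^2,$$
with $s_j=0$ if $j>\dim L^2(\mu)$. For a network with distinct weights, $s_j$ is $N$ times the $j$th largest eigenvalue of the matrix $[\mathbb E\,g_eg_{e'}]$.

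A *$K$-level quantizer* is any measurable $Q:[0,1]\to\mathbb R$ with at most $K$ values. Given a nonincreasing sequence $s\ge0$, let
$$\mathcal D_K(s)=\sup\ \inf_Q D(Q).$$
The supremum is over finite networks whose spectrum is termwise at most $s$. The infimum is over all $K$-level quantizers, whatever the shape of their cells.

*Proposition 1:* Let $n\ge K$, $s_n>0$, and $S_n=\sum_{j\le n}s_j^{-1/3}$. Then
$$\mathcal D_K(s)\ge\frac{n-K+1}{32\,S_n^3}.$$

*Proof:* Put $t_j=s_j$ for $j\le n$, $t_{n+1}=s_n$, and $S=\sum_j t_j^{-1/3}\le2S_n$. Divide $[0,1]$ into $n+1$ intervals with lengths $l_j=t_j^{-1/3}/S$ and midpoints $x_j$. For positive rational probabilities $p_j$, consider the nonnegative quadratic form
$$q(f)=\min_{c\in\mathbb R}\sum_jt_jp_j\,(f(x_j)-c)^2.$$
Choose a random vector $Y$ with $\mathbb E(\sum_jf(x_j)Y_j)^2=q(f)$. Build a linear neuron in which $Np_j$ edges have weight $x_j$ and input $Y_j/(Np_j)$, where $N$ is any common denominator of the $p_j$. Then $\|Tf\|^2=q(f)$. This form vanishes on constants and is at most $\sum_jt_jp_jf(x_j)^2$, so its spectrum is at most $(s_1,\dots,s_n,0,\dots)$.

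For any $Q$ and $c$, at least $n+1-K$ of the open intervals contain no value of $Q+c$. Hence $D(Q)\ge(n+1-K)\min_jt_jp_jl_j^2/4$. Let $p_j\to l_j$ and use $t_jl_j^3=S^{-3}$. ∎

## III. Weight Quantization for a Specific Network

Fix any pair $(\mu,T)$. Call a quantizer *monotone* if it is nondecreasing with values in $[0,1]$. Its cells are intervals, but its thresholds need not be midpoints and a level need not lie in its own cell. Let $D_K^*$ be the least distortion of a monotone $K$-level quantizer. The minimum exists by Helly's selection theorem and dominated convergence.

With the conventions $1/0=\infty$ and $1/\infty=0$, define
$$R_n=\sum_{j=1}^n\frac{(n+1-j)^2}{s_j},\qquad U_K=\sum_{n\ge K}\frac1{R_n}.$$

*Theorem 1:* For every $(\mu,T)$ and every $K\ge1$,
$$D_{K+1}^*\le\tfrac14U_K\qquad\text{and}\qquad D_K^*\le4U_K.$$

We will remove levels one at a time. The cost of each removal is controlled by a discrete form of Krein's inequality [14], whose short proof we include.

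*Lemma 1:* Let $\delta_1,\dots,\delta_{n+1}$ and $p_1,\dots,p_n$ be positive sequences, each with sum at most one. For $v\in\mathbb R^n$ set $v_0=v_{n+1}=0$. The eigenvalues $\kappa_1\le\dots\le\kappa_n$ of the form $\sum_i(v_i-v_{i-1})^2/\delta_i$ relative to $\sum_ip_iv_i^2$ satisfy $\kappa_j\ge4j^2$.

*Proof:* By the oscillation theorem [15], the eigenvector for the $j$th smallest eigenvalue of a symmetric tridiagonal matrix with negative off-diagonal entries has $j-1$ sign changes. Interpolate our $j$th eigenvector linearly between points with spacings $\delta_i$, obtaining a function $u$. Then $\{u\ne0\}$ has at least $j$ components.

On a component of length $l$ that contains mass $p$, integration by parts and the eigenvalue equation give
$$\int u'^2=\kappa_j\sum p_iv_i^2\le\kappa_j\,p\max u^2\le\frac{\kappa_j\,pl}4\int u'^2.$$
Thus $\sqrt{pl}\ge2/\sqrt{\kappa_j}$. By Cauchy–Schwarz, the sum of $\sqrt{pl}$ over the components is at most one. ∎

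*Lemma 2:* Let $Q$ be monotone with levels $c_0<\dots<c_{n+1}$, where $n\ge1$ and all cells have positive measure. Let $V$ be the space of functions that are constant on each cell and zero on the two outer cells. There is $v\in V$ such that $Q+v$ is monotone, has at most $n+1$ levels, and $\|Tv\|^2\le1/(4R_n)$.

*Proof:* Put $\delta_i=c_i-c_{i-1}$ and write $v_i$ for the value of $v$ on cell $i$. Define $z_i\in V$ by $\langle z_i,v\rangle_\mu=(v_i-v_{i-1})/\delta_i$. If $\max_i|\langle z_i,v\rangle_\mu|=1$, then $Q+v$ and $Q-v$ are both monotone, and one of them loses a level. If $T$ has a nonzero null vector in $V$, rescaling that vector finishes the proof.

Otherwise $\|Tv\|^2=\langle v,Av\rangle_\mu$ for a positive definite operator $A$ on $V$. Its eigenvalues $\alpha_1\ge\dots\ge\alpha_n$ satisfy $\alpha_j\le s_j$. The operator $B=\sum_i\delta_i\,z_i\otimes z_i$ represents the form in Lemma 1, with $p_i$ the cell measures. Since $\sum_i\delta_i\le1$,
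$$\rho:=\max_i\langle z_i,A^{-1}z_i\rangle_\mu\ \ge\ \operatorname{tr}(BA^{-1})\ \ge\ \sum_{j=1}^n\frac{\kappa_j}{\alpha_{n+1-j}}\ \ge\ 4R_n.$$
The middle step is the trace inequality that pairs the eigenvalues of two symmetric matrices in opposite orders.

For a maximizing index $i$, take $v=-A^{-1}z_i/\rho$. Then $\langle z_i,v\rangle_\mu=-1$, and Cauchy–Schwarz for $A^{-1}$ gives $|\langle z_k,v\rangle_\mu|\le1$ for all $k$. Finally, $\|Tv\|^2=1/\rho$. ∎

*Proof of Theorem 1:* Start from a fine monotone quantizer with distortion at most $\eta$, absorbing null cells into their neighbors. Alternate two steps.

1. Minimize $D$ over monotone quantizers that are constant on the current cells, and merge cells with equal levels. Stop if at most $K+1$ levels remain.
2. Replace $Q$ by $Q+v$ from Lemma 2.

Step 1 does not increase $D$. In step 2, $Q+tv$ was feasible in step 1 for all small $|t|$, so $\langle T(\iota-Q),Tv\rangle=0$. If $Q$ has $n+2$ levels, it follows that
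$$D(Q+v)=D(Q)+\|Tv\|^2\le D(Q)+\frac1{4R_n}.$$
Only values $n\ge K$ occur, each at most once. Letting $\eta\to0$ proves the first bound.

For the second bound, suppose first that $s_K>2/R_K$. Then $K\ge2$, and $R_K\le1/s_K+4R_{K-1}$ gives $4R_{K-1}\ge R_K/2$. Therefore
$$D_K^*\le\tfrac14U_{K-1}\le\tfrac14U_K+2/R_K\le4U_K.$$

Now suppose $s_K\le2/R_K$. Let $Q$ attain $D_{K+1}^*$. We may assume it has $K+1$ cells of positive measure, since otherwise we are done. The step functions on these cells that vanish on the first cell form a $K$-dimensional space. This space contains some $v\neq0$ with $\|Tv\|^2\le s_K\|v\|_\mu^2$.

Choose the sign of $v$ so that $v\le0$ on the last cell. Then $v$ has a negative jump. Increase $t$ from zero until a jump of $Q+tv$ first vanishes. The result is a monotone $K$-level quantizer, so $|tv|\le1$. Hence
$$\sqrt{D_K^*}\le\sqrt{U_K/4}+\sqrt{s_K}\le(\tfrac12+\sqrt2)\sqrt{U_K}\le2\sqrt{U_K}.\qquad∎$$

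For a finite network one can start from the unquantized weights. The procedure then solves at most $N$ convex quadratic programs, whose coefficients are second moments of backpropagated gradients.

*Corollary 1:*

(a) If $1\le m<K$, then $D_K^*\le\dfrac{3s_m}{8(K-m)^2}$. If $\operatorname{rank}T<K$, then $D_K^*=0$.

(b) For $K\ge2$, some monotone $K$-level quantizer satisfies both
$$D(Q)\le3s_{\lfloor K/2\rfloor}/K^2\qquad\text{and}\qquad\|\iota-Q\|_\mu^2\le3/K^2.$$

(c) Every finite network satisfies $D_{K+1}^*\le\big(\sum_e\|g_e\|\big)^2/(3K^3)$.

*Proof:* (a) With $k=n-m+1\ge1$,
$$\frac1{R_n}\le\frac{6s_m}{k(k+1)(2k+1)}\le\frac{3s_m}2\Big(\frac1{k^2}-\frac1{(k+1)^2}\Big).$$
Sum over $n\ge K-1$ and use $D_K^*\le U_{K-1}/4$. If the rank is below $K$, then $U_K=0$.

(b) Let $m=\lfloor K/2\rfloor$ and $\epsilon>s_m$. The operator $f\mapsto(Tf,\sqrt\epsilon f)$ has spectrum at most $s_j+\epsilon$. Part (a) gives $Q$ with $D(Q)+\epsilon\|\iota-Q\|_\mu^2\le3\epsilon/K^2$. Let $\epsilon\downarrow s_m$ and pass to a pointwise convergent subsequence.

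(c) Let $Z=\sum_e\|g_e\|$, which we may assume is positive. Choose instead the measure $\mu$ that gives edge $e$ mass $\|g_e\|/Z$. This leaves $D$ unchanged, and summing over atoms gives
$$\sum_js_j=\sum_x\frac{\|\sum_{e:w_e=x}g_e\|^2}{\mu(\{x\})}\le Z^2.$$
Cauchy–Schwarz now yields $R_nZ^2\ge n^2(n+1)^2/4$. Finish by summing $3/(n^2(n+1)^2)\le n^{-3}-(n+1)^{-3}$ over $n\ge K$. ∎

We next show that $U_K$ is the right quantity. Call $s$ *log-convex* if $s_j^2\le s_{j-1}s_{j+1}$ whenever $j\ge2$ and $s_{j+1}>0$. This covers flat, power-law, stretched exponential, and exponential spectra, as well as their truncations.

*Theorem 2:* For every $s$ and every $K\ge1$,
$$\frac{U_K}{256\,(1+\ln 2K)^2}\le\mathcal D_K(s)\le4U_K.$$
If $s$ is log-convex, then $2^{-16}U_K\le\mathcal D_K(s)\le4U_K$.

*Proof:* The upper bound follows from Theorem 1, since $U_K$ is nondecreasing in each $s_j$. For the lower bounds assume $s_K>0$, as otherwise $U_K=0$.

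The function $f(n)=\sqrt{R_n}$ is the Euclidean norm of the vector with entries $(n+1-j)_+s_j^{-1/2}$, where $0\cdot\infty=0$. It is therefore nondecreasing and convex, possibly with infinite values. Let $d\ge1$ be the least integer with $f(K+d)\ge2f(K)$. Termwise comparison gives $R_{2K}\ge4R_K$, so $d\le K$.

Put $n=K+d-1$. Then $R_n<4R_K$, and in particular $s_n>0$. Convexity gives $f(K+i)\ge(1+i/d)f(K)$ for $i\ge d$, so
$$U_K\le\frac1{R_K}\Big(d+\sum_{i\ge d}\frac{d^2}{(d+i)^2}\Big)\le\frac{2d}{R_K}\le\frac{8d}{R_n}.$$
By Proposition 1,
$$\mathcal D_K(s)\ge\frac{U_K}{256}\cdot\frac{R_n}{S_n^3}.$$

Write $y_i=s_{n+1-i}^{-1/3}$ for $1\le i\le n$, so that $S_n=\sum y_i$ and $R_n=\sum i^2y_i^3$. Hölder's inequality gives $S_n^3\le R_n(\sum_{i\le n}1/i)^2$. This proves the general bound.

If $s$ is log-convex, then $y$ is nonincreasing and log-concave. Let $k$ be the last index with $y_k\ge y_1/2$. Then $R_n\ge k^3y_1^3/24$. Log-concavity gives $y_{i+k}\le y_i/2$ whenever $i+k\le n$, so $S_n\le2ky_1$. Hence $S_n^3\le192R_n$, and $256\cdot192<2^{16}$. ∎

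*Example 1:* For $s_j=j^{-\alpha}$ with $\alpha\ge0$, the minimax distortion has order $K^{-2-\alpha}$. Take $n=2K$ in Proposition 1 and $m=\lfloor K/2\rfloor$ in Corollary 1(a).

*Example 2:* For $s_j=\exp(-j^a)$ with $0<a\le1$, it has order $K^{2a-2}\exp(-K^a)$. Take both $n-K$ and $K-m$ of order $K^{1-a}$.

## IV. Weight Quantization for a Large Network

We now adopt the limiting model of [1].

*Assumption 1:* The measure $\mu$ is Lebesgue measure and $Tf=\int_0^1G(w)f(w)\,dw$. The function $G:[0,1]\to\mathcal H$ lies in the Sobolev space of integer order $r\ge1$, with $M=\int_0^1\|G^{(r)}\|^2<\infty$.

The bounded derivative used in [1] gives the case $r=1$. The expansion in [1] assigns to a point density $\lambda$ the MSE $J(\lambda)/(576K^4)$, where
$$J(\lambda)=\Big\|\int_0^1G'(w)\lambda(w)^{-2}dw\Big\|^2.$$
(The factor $1/(24K^2)$ is printed unsquared in [1, (3)].) There $J$ is minimized when the kernel $\mathcal G(w,w')=\langle G'(w),G'(w')\rangle$ is positive and separable. Convex duality handles every kernel.

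*Proposition 2:* Over point densities bounded away from zero,
$$\inf_\lambda\sqrt{J(\lambda)}=\max\Big\{\Big(\int\langle u,G'\rangle^{1/3}\Big)^3:\ \|u\|\le1,\ \langle u,G'\rangle\ge0\text{ a.e.}\Big\}.$$
If this value is positive and $u$ is a maximizer, any minimizing density is proportional to $\langle u,G'\rangle^{1/3}$.

*Proof:* The set $C=\{\int G'h:\ h>0\text{ bounded},\ \int h^{-1/2}\le1\}$ is convex, and the left side is its distance from the origin. By separation, this distance equals $\max_{\|u\|\le1}\inf_{c\in C}\langle u,c\rangle$.

Put $\varphi=\langle u,G'\rangle$. If $\varphi<0$ on a set of positive measure, enlarging $h$ there sends the infimum to $-\infty$. Otherwise Hölder's inequality gives $\int\varphi h\ge(\int\varphi^{1/3})^3$. The densities $h^{-1/2}\propto(\varphi+\epsilon)^{1/3}$ approach this value as $\epsilon\downarrow0$. The last claim is the equality case of Hölder's inequality. ∎

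Minimizing $J$, however, does not give the best quantizer.

*Example 3:* If $\mathcal G$ is positive and separable, the design of [1] has a positive $K^{-4}$ coefficient. But the vectors $G'(w)$ are then collinear, so $\operatorname{rank}T\le2$. For every $K\ge6$, Corollary 1(b) gives $D(Q)=0$ with weight MSE at most $3/K^2$.

For general $G$, the exponent improves even among nearest-neighbor quantizers, the class analyzed in [1].

*Theorem 3:* There are positive constants $c_r,C_r,K_r$, depending only on $r$, with the following properties.

(a) Under Assumption 1, for each $K\ge K_r$ some nearest-neighbor $K$-level quantizer with levels in $[0,1]$ satisfies
$$D(Q)\le C_rMK^{-2r-3}\qquad\text{and}\qquad\sup_w|w-Q(w)|\le C_r/K.$$

(b) For each $K$ and $M$, some $G$ satisfying Assumption 1 has $D(Q)\ge c_rMK^{-2r-3}$ for every quantizer with at most $K$ interval cells.

The construction adapts three classical ideas: Fourier analysis of rounding error [16], moving a few nodes near the ends of a quadrature rule [17], and averaging over the number of nodes [18].

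Let $B_0(x)$ be $x$ minus its nearest integer, and let $B_j$ be the periodic antiderivative of $B_{j-1}$ with mean zero. Then
$$B_1(x)=\tfrac12\operatorname{dist}(x,\mathbb Z)^2-\tfrac1{24},\qquad B_j(-x)=(-1)^{j+1}B_j(x)\ \text{ a.e.}$$
For a set of levels, let $E_0(x)$ be $x$ minus its nearest level, and let $E_j(x)=\int_0^xE_{j-1}$.

*Lemma 3:* For each $r$ there are levels $0<a_0<\dots<a_m$ such that $E_j(a_m)=B_j(0)$ for $1\le j\le r$.

*Proof:* Take $a_0=1/\sqrt{12}$. Then $E_1(x)=\frac12\min_i(x-a_i)^2-\frac1{24}$, which settles $j=1$. For $r\ge2$, take a polynomial $\phi$ of degree at most $r-2$ and set $a_i-a_{i-1}=1+\phi(i/m)/m$. By Cauchy's formula for repeated integration, we need the quantities
$$F_{m,k}(\phi)=\int_0^{a_m}\Big(\frac{a_m-x}m\Big)^kE_1(x)\,dx-\frac{k!\,B_{k+2}(0)}{m^k},\qquad0\le k\le r-2,$$
to vanish.

The following estimates are uniform for $\phi$ in a bounded set, and all gaps are positive once $m$ is large. On gap $i$, of length $l$, the function $E_1$ is bounded and symmetric about the midpoint. Its integral there is
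$$(l^3-l)/24=\phi(i/m)/(12m)+O(m^{-2}).$$
The factor multiplying $E_1$ equals $(1-i/m)^k+O(1/m)$ at the midpoint and has second derivative $O(m^{-2})$. Its linear Taylor term integrates to zero against $E_1$, by symmetry. Since $B_2(0)=0$, summing over the gaps gives
$$F_{m,k}(\phi)=\int_0^{a_0}E_1+\frac1{12}\int_0^1(1-t)^k\phi(t)\,dt+O(1/m).$$

Thus $F_m(\phi)=b+\mathcal L\phi+O(1/m)$ for a fixed vector $b$ and a fixed linear map $\mathcal L$. This map is invertible, since $\mathcal L\phi=0$ makes $\phi$ orthogonal to itself. For large $m$, the continuous map $\phi\mapsto\phi-\mathcal L^{-1}F_m(\phi)$ sends the closed unit ball about $-\mathcal L^{-1}b$ into itself. Brouwer's theorem gives a fixed point, which is a zero of $F_m$. ∎

*Proof of Theorem 3:* (a) For an integer $k\ge1$, put $\Lambda_k=2a_m+k$. On $[0,\Lambda_k]$ use the levels $a_i$, their reflections $\Lambda_k-a_i$, and the points $a_m+1,\dots,a_m+k-1$. Rescaling to $[0,1]$ gives a nearest-neighbor quantizer $Q_k$ with $2m+k+1$ levels and maximal error $O(1/k)$. All implied constants depend only on $r$.

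By Lemma 3, $E_j(x)=B_j(x-a_m)$ on $[a_m,a_m+k]$ for $j\le r$. We claim that $E_j(\Lambda_k-x)=(-1)^{j+1}E_j(x)$ throughout $[0,\Lambda_k]$. For $j=0$ this holds almost everywhere, by symmetry of the levels. Inductively, the two sides have equal derivatives and agree on the middle interval.

Hence $E_1,\dots,E_r$ vanish at both endpoints. Integrating by parts $r$ times gives
$$T(\iota-Q_k)=(-1)^r\Lambda_k^{-r-1}\int_0^1G^{(r)}(w)E_r(\Lambda_kw)\,dw.$$
The difference $E_r(\Lambda_kw)-B_r(\Lambda_kw-a_m)$ is $O(1)$ and is supported on a set of measure $O(1/k)$. By Cauchy–Schwarz,
$$D(Q_k)=O\big(k^{-2r-2}(\|I_k\|^2+M/k)\big),\qquad I_k=\int_0^1G^{(r)}(w)B_r(\Lambda_kw-a_m)\,dw. \tag{2}$$

The Fourier coefficients of $B_r$ have modulus $(2\pi|\nu|)^{-r-1}$ for $\nu\ne0$, and its mean is zero. For each fixed $\nu\ne0$, the functions $e^{2\pi\mathrm i\nu\Lambda_kw}$, $k\ge1$, are orthonormal on $[0,1]$. The inequalities of Minkowski and Bessel therefore give
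$$\Big(\sum_k\|I_k\|^2\Big)^{1/2}\le\sqrt M\sum_{\nu\ne0}(2\pi|\nu|)^{-r-1}.$$
So for $K\ge4m+8$, some $k\in[K/4,K/2]$ has $\|I_k\|^2=O(M/K)$. This $Q_k$ has at most $K$ levels, and (2) proves (a).

(b) Fix a smooth $\psi$ supported in $(0,1)$ with $\int\psi=0$ and $\int w\psi=1$. Let $\psi_j(w)=\psi(2Kw-j+1)$. For independent uniform signs $\xi_j$, define
$$G_\xi(w)=\theta K^{-r}\sum_{j=1}^{2K}\xi_j\psi_j(w). \tag{3}$$
Then $M=4^r\theta^2\int(\psi^{(r)})^2$. A quantizer with at most $K$ interval cells is constant on the supports of at least $K$ of the $\psi_j$. For each of these, $\int(\iota-Q)\psi_j=(2K)^{-2}$. Hence $D(Q)\ge\theta^2K^{-2r-3}/16$. ∎

The family $\{Q_k\}$ depends only on $r$. The network enters through the choice of one integer.

## V. Weight Quantization without Linearization

Consider first a given smooth network. Suppose that, for every weight change $(d_e)$ that stays in $[0,1]^N$, the first-order Taylor remainder has $\mathcal H$-norm at most $\beta N^{-1}\sum_ed_e^2$. By the triangle inequality, the quantizer of Corollary 1(b) has exact MSE at most
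$$6s_{\lfloor K/2\rfloor}K^{-2}+18\beta^2K^{-4}.$$

The second term cannot be dropped in general. Take $\Phi=\beta N^{-1}\sum_e(w_e-b_e)^2$ with $N=2K$ and unquantized biases $b_e=w_e=(e-\frac12)/N$. All $g_e$ vanish. Yet any $K$-level quantizer moves at least $K$ weights by at least $1/(4K)$, so the MSE is at least $\beta^2/(32K^2)^2$.

For wide networks, the exponent of Theorem 3 does survive the nonlinearity. Let
$$h^0=X,\qquad h^\ell=\sigma\big(b^\ell+W^\ell h^{\ell-1}/n_{\ell-1}\big)\in\mathbb R^{n_\ell},\quad1\le\ell\le L.$$
Here $\sigma$ acts coordinatewise and is $\gamma$-Lipschitz, which allows the rectified linear unit. The biases are fixed and unquantized. Write $|u|^2$ for the mean square of the entries of $u$, and $\hat h^\ell$ for the activations after quantization.

*Theorem 4:* Suppose the weights are independent of each other and of $X$. Suppose their densities $p_e$ lie in the Sobolev space of order $r$ on $[0,1]$, with $p_e\le P$ and $\int(p_e^{(r)})^2\le P^2$. Suppose also that $n_\ell\ge n$ and $\mathbb E|h^\ell|^2\le P$ for $0\le\ell<L$. For $K\ge K_r$, one nearest-neighbor $K$-level quantizer shared by all layers achieves
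$$\mathbb E|h^L-\hat h^L|^2\le C\Big(\frac1{K^{2r+3}}+\frac1{nK^2}\Big),$$
where $C$ depends only on $r,L,\gamma,P$. This order is optimal among quantizers with interval cells, already for one linear layer and $P=2$.

*Proof:* Put $\Delta=\iota-Q$, applied entrywise to matrices. The quantized weights lie in $[0,1]$, so $|Q(W^\ell)u/n_{\ell-1}|\le|u|$. Consequently
$$|h^\ell-\hat h^\ell|\le\gamma\,|\Delta(W^\ell)h^{\ell-1}/n_{\ell-1}|+\gamma\,|h^{\ell-1}-\hat h^{\ell-1}|. \tag{4}$$

Let $N_\ell=n_\ell n_{\ell-1}$. Condition on $h^{\ell-1}$, which is independent of $W^\ell$. Split the second moment of each entry into squared mean and variance, and apply Cauchy–Schwarz to the mean. This gives
$$\mathbb E\Big|\frac{\Delta(W^\ell)h^{\ell-1}}{n_{\ell-1}}\Big|^2\le P\Big[\frac1{N_\ell}\sum_{e\text{ in layer }\ell}\Big(\int\Delta\,p_e\Big)^2+\frac Pn\int\Delta^2\Big].$$
Apply Theorem 3(a) to the vector-valued function $G$ with entries $p_e(w)/\sqrt{N_\ell}$, for which $M\le LP^2$. Iterating (4) proves the upper bound.

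For the lower bound, take one linear layer with $n$ inputs, all equal to one. Give it one output for each sign pattern $\xi$ in (3), with incoming weights of density $1+G_\xi$. Choose $\theta$, depending only on $r$, so that these densities lie in $[\frac12,2]$ and satisfy the derivative bound.

Averaged over the outputs, the squared bias is at least $\theta^2K^{-2r-3}/16$, as in Theorem 3(b). The variance of each output error is at least
$$\frac1{2n}\min_c\int_0^1(w-Q(w)-c)^2dw\ge\frac1{24nK^2},$$
since every $K$-level quantizer of the uniform distribution has MSE at least $1/(12K^2)$. ∎

## VI. Conclusion

The worst-case linearized distortion of the best shared quantizer is governed by $U_K$, an explicit function of the sensitivity spectrum, and a greedy merging procedure attains the upper bound. In the large-network model of [1], separability is unnecessary, and the optimal worst-case order is $K^{-5}$ with one derivative and $K^{-2r-3}$ with $r$ derivatives. We have not determined the sharp constants, and a factor $O(\log^2K)$ remains for spectra that are not log-convex. We have also not tested the designs on trained networks.
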